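# The Price of a Certificate: How Many Tasks Show That Majority Vote Is Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Purificato et al. (2026) describe when Majority Vote (MV) returns the oracle maximum a posteriori label on every task, and propose to certify this from the annotations. We determine how far such certificates can be improved. For $H$ annotators of constant skill on binary tasks, $\Theta(H)$ tasks are necessary and sufficient if the annotators are known to be identical. If they are identical but the certificate must be valid without that assumption, the number is $\Theta(H^{3/2})$. If unequal annotators must also be certified, it is $\Theta(H^2/\log H)$. Our bounds are tight up to constants simultaneously in $H$, the skill $\mu$ and the optimality margin, both with and without gold labels. Gold labels save only a constant factor when $H\mu^2\ge1$. For three weak annotators they reduce the cost from $\mu^{-8}$ to $\mu^{-2}$.

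## 1 INTRODUCTION

Labels collected from several imperfect annotators are usually merged by MV. The benchmark for any such rule is the oracle MAP (oMAP), which knows the class distribution and every noise transition matrix. Purificato et al. (2026) give the exact condition under which the two rules agree for identical annotators. They extend it to small perturbations and to certain crowds with two groups. They also give a sufficient test, based on estimated parameters, that certifies the condition for identical annotators with high probability.

These results leave open how much data a certificate needs. They report that their test often declines when MV is in fact optimal. This could be a weakness of the test or a feature of the problem. We address two research questions.

- **RQ1:** *How many tasks does the best possible certificate need, and how much of its efficiency comes from assuming equal reliability?* We prove matching lower and upper bounds when equality is assumed, when it is checked, and when it is dropped.
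- **RQ2:** *When can a certificate do without gold labels?* For annotators whose accuracy exceeds $1/2$ by order $\mu$, doing without them costs a bounded factor exactly when $H\mu^2$ is bounded below.

Table 1 gives the answers.

| Equal reliability is | With gold labels | Without gold labels |
|---|---|---|
| assumed | $H+\mu^{-2}$ | $H+H^{-3}\mu^{-8}$ |
| checked | $H^{3/2}\mu^{-2}$ | $H^{3/2}\mu^{-2}+H^{1/2}\mu^{-4}+H^{-3}\mu^{-8}$ |
| dropped | $H^2\mu^{-2}/\log H$ | $(H^2\mu^{-2}+H\mu^{-4})/\log H+H^{-3}\mu^{-8}$ |

*Table 1: Number of tasks needed to certify MV, up to constants. For relative margin $\varepsilon$, multiply every entry by $\varepsilon^{-2}$.*

## 2 RELATED WORK

The optimal rule for independent voters is a vote weighted by log-odds (Nitzan and Paroush, 1982; Shapley and Grofman, 1984). Gradstein (1986) characterises when this rule is the simple majority, and Lemma 3.1 below is his criterion with an intercept added. These results assume known parameters. Singer et al. (2026) study heterogeneous crowds under class imbalance, but their question is consistency as the crowd grows.

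Annotator parameters can be estimated without gold labels. Zhang et al. (2014) use the moments of three groups of annotators, a device that we borrow. Jaffe et al. (2015) recover the class imbalance from third moments. Bonald and Combes (2017) give minimax $\ell_\infty$ bounds for symmetric annotators. Inserting their $\ell_\infty$ guarantee into Lemma 3.1 gives a certificate from $O(H^2\log H)$ tasks at constant skill. Lower bounds for estimation do not transfer to certification, which outputs only one bit.

Our proofs use ideas from the theory of the $\ell_1$ norm of a Gaussian mean. Random-sign mixtures go back to Ingster (1993). Moment-matching priors and Fourier approximation are due to Lepski et al. (1999). Cai and Low (2011) found the sharp rate, using a split into large and small coordinates that we also use. Zhou et al. (2021) extend their upper bound to non-Gaussian data. Canonne et al. (2022) and Kania et al. (2025) study the related tolerant testing problems. Removing bias with imaginary noise is an idea of Stefanski (1989).

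In those problems the vector of interest is observed directly, with noise. Here it is a nonlinear function of a latent-class model, the likelihood does not factor over annotators, and an unknown intercept contributes rates of its own. We know of no earlier lower bound for certifying that MV equals oMAP.

## 3 COST OF CERTIFYING THAT MV MATCHES MAP

**Notation.** There are $N$ independent tasks and an odd number $H\ge3$ of annotators, each of whom labels every task. The true label is $Y\in\{\pm1\}$, with mean $m$. Given $Y$, the votes $X_1,\dots,X_H\in\{\pm1\}$ are independent and
$$\mathbb E[X_h\mid Y]=a_h+u_hY .$$
The transition matrix of annotator $h$ thus has diagonal entries $(1+u_h\pm a_h)/2$. We call $u_h$ the skill and $a_h$ the bias.

Fix $\eta\in(0,1/8]$. For $\mu\in(0,1/2]$, let $\Theta$ be the set of crowds with
$$\mu/2\le u_h\le2\mu,\qquad |a_h|<u_h,\qquad |a_h|+u_h\le1-2\eta,\qquad |m|\le1-2\eta .$$
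These annotators have skill of order $\mu$ and are better than random on both classes. All class and transition probabilities are at least $\eta$. Let $\Theta_=\subset\Theta$ consist of the crowds whose annotators are identical. Constants in $c$, $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\eta$.

By Bayes' rule, the posterior log-odds given votes $x$ are $\Lambda(x)=b+\sum_hw_hx_h$, where
$$w_h=f(a_h,u_h),\qquad b=2\operatorname{artanh}m+\sum_hg(a_h,u_h),$$
$$f(a,u)=\operatorname{artanh}(a+u)-\operatorname{artanh}(a-u),\qquad g(a,u)=\frac12\log\frac{1-(a+u)^2}{1-(a-u)^2}.$$

**Problem statement.** Define the *margin* $\Gamma=\min_x\mathrm{MV}(x)\Lambda(x)$. If $\Gamma>0$, MV equals oMAP on every vote pattern. If $\Gamma<0$, MV has strictly larger error than oMAP.

**Lemma 3.1 (Margin of MV).** *For $z\in\mathbb R^H$ let $G(z)=\max_t\{t-\sum_h|z_h-t|\}$. The maximum is attained at the median of $z$, and $\Gamma=G(w)-|b|$.*

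*Proof.* The maximised function increases to the left of the median and does not increase to its right. Pairing $x$ with $-x$ gives
$$\Gamma=\min\Big\{\sum_hw_hx_h:\ \sum_hx_h>0\Big\}-|b|.$$
The weights are positive, so the minimum puts $+1$ on exactly the $(H+1)/2$ smallest. Its value is $w_{\rm med}-\sum_h|w_h-w_{\rm med}|$. ∎

For identical annotators, $\Gamma>0$ reads $|b|<w_1$, which is the condition of Purificato et al.

Let $\varepsilon\in(0,1]$. A *certifier* knows $H,\mu,\varepsilon,\eta$ and sees all the votes. *With gold labels* it also sees all $N$ true labels.

- It is *complete* on a class if it certifies with probability at least $2/3$ for every crowd in the class with $\Gamma\ge\varepsilon\mu$.
- It is *sound* on a class if it certifies with probability at most $1/3$ for every crowd in the class with $\Gamma<0$.

For scale, identical unbiased annotators of skill $\mu$ with balanced classes have $\Gamma\ge2\mu$. Taking the majority of $O(\log(1/\gamma))$ independent runs reduces both error probabilities to $\gamma$.

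Throughout, $s=H\mu^2$ and
$$(v,D)=\begin{cases}(1,\ H+\mu^{-2})&\text{with gold labels},\\ (1+1/s,\ H+H^{-3}\mu^{-8})&\text{without gold labels}.\end{cases}$$
Each theorem holds in both settings, uniformly in $H$, $\mu$ and $\varepsilon$. The certifiers that attain the bounds use $O(NH)$ arithmetic operations.

### 3.1 Characterisation when equal reliability is assumed

**Theorem 3.2 (Assumed equality).** *The least $N$ for which some certifier is complete and sound on $\Theta_=$ satisfies*
$$N\asymp D/\varepsilon^2 .$$

This is the setting of the test of Purificato et al. The term $H$ arises because a shared bias of order $1/H$ moves the optimal threshold by a whole vote. The term $H^{-3}\mu^{-8}$ arises because, without gold labels, class imbalance and annotator bias can be told apart only through moments of order three and higher. The proof is in Appendices A.2 and A.5.

### 3.2 Verification of equal reliability

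A certificate that is sound only on $\Theta_=$ rests on an assumption that has not been verified. We next require soundness on all of $\Theta$, while still asking to certify only identical crowds.

**Theorem 3.3 (Checked equality).** *The least $N$ for which some certifier is complete on $\Theta_=$ and sound on $\Theta$ satisfies*
$$N\asymp\frac1{\varepsilon^2}\left(D+\frac{vH^{3/2}}{\mu^2}\right).$$

At constant skill, verifying the assumption costs a factor $\sqrt H$ more than verifying the condition that relies on it. Our certifier also accepts every crowd whose annotator parameters are within $c\varepsilon\mu/H$ of those of an identical crowd with margin $2\varepsilon\mu$. This is the $1/H$ perturbation scale considered by Purificato et al. The proof is in Appendices A.3, A.6 and A.7.

### 3.3 Extension to unequal annotators

**Theorem 3.4 (Unequal annotators).** *The least $N$ for which some certifier is complete and sound on $\Theta$ satisfies*
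$$N\asymp\frac1{\varepsilon^2}\left(D+\frac{vH^2}{\mu^2\log H}\right).$$

At constant skill, the $O(H^2\log H)$ guarantee from $\ell_\infty$ estimation can therefore be improved by a factor $\log^2H$, and no further. The lower bound uses only annotators with symmetric noise whose skills differ by $O(\varepsilon\mu\log H/H)$. The proof is in Appendices A.4, A.6 and A.8.

## 4 NUMERICAL EXAMPLE

The obstruction matters at practical sizes. Purificato et al. find that the dataset SP_amt satisfies their condition. It has 500 tasks, 20 votes per task, nearly balanced classes and estimated accuracy $0.64$.

Consider an idealised panel of about that size, with $N=500$, $H=21$, $m=0$, $a_h=0$ and $u_h=\mu=0.28$. MV is optimal, with $\Gamma=\log(16/9)<0.576$.

Now form ten pairs of annotators and give each pair the skills $\mu\pm\tau$ in random order, with $\tau=0.0133$. No accuracy changes by more than $0.007$. The derivative of $2\operatorname{artanh}u$ is convex, so
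$$\sum_h|w_h-w_{\rm med}|\ge\frac{40\tau}{1-\mu^2}>0.577 .$$
By Lemma 3.1, MV is no longer optimal.

By inequality (3) in Appendix A.3, the $\chi^2$ divergence between the two data distributions is below $0.203$, even with gold labels. Their total variation distance is thus below $0.23$. Any certifier whose false-certification rate on $\Theta$ is at most 5% certifies the identical panel with probability **less than 28%**.

## 5 DISCUSSION AND CONCLUSION

We have determined the number of tasks needed to certify that MV equals oMAP. For a large crowd of constant skill, most of the cost lies in excluding small differences between annotators, and gold labels do not reduce its order. For a small weak crowd, most of it lies in separating class imbalance from annotator bias, and gold labels remove that difficulty. The lower bounds also hold for sparse or adaptive assignments of the $H$ annotators to the $N$ tasks, since the full table of votes can simulate them.

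**Limitations.** We treat binary tasks and conditionally independent annotators of comparable skill, and we have not optimised constants. The lower bounds concern exact agreement with oMAP. They do not say that MV loses much accuracy on the hard crowds, and certifying approximate optimality may be cheaper.

## A Proofs

### A.1 Preliminaries

Let
$$\mathcal A=\{(a,u):\ \mu/2\le u\le2\mu,\ |a|\le u,\ |a|+u\le1-2\eta\}.$$
This set is closed and convex, so projecting an estimate onto it does not increase its Euclidean error.

The first two derivatives of $f$ and $g$ are bounded on $\{|a|+|u|\le1-2\eta\}$. Using $f(a,0)=0$ and differentiating $g$, we have on $\mathcal A$
$$f,\ |\partial_af|,\ |\partial_ag|,\ |\partial_ug|\le C\mu,\qquad |f-u\,\partial_uf|\le C\mu^2. \tag{1}$$

The lower bounds perturb one *reference crowd*. It has $a_h=0$, $u_h=\mu$, common weight $w_0=2\operatorname{artanh}\mu\ge2\mu$, and
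$$m_0=\tanh(w_0/2-\varepsilon\mu)\in[0,\mu].$$
Its intercept is $w_0-2\varepsilon\mu\ge0$ and its margin is $2\varepsilon\mu$. Let $P_0$ be the law of one observed task under it.

Suppose a certifier must reject every crowd in some mixture, and let $\bar P$ be the law of $N$ tasks under that mixture. Then $\mathrm{TV}(\bar P,P_0^N)\ge1/3$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$,
$$\chi^2(\bar P\,\|\,P_0^N)\ge4/9. \tag{2}$$
For a single alternative with one-task law $P_1$, this gives $N\gtrsim1/\chi^2(P_1\|P_0)$.

### A.2 Lower bound in Theorem 3.2

Bounds proved with gold labels also hold without them.

**Changing the prior.** Replace $m_0$ by $m_1=\tanh(w_0/2+\varepsilon\mu/2)\le3/4$. Then $\Gamma=-\varepsilon\mu$. With gold labels,
$$\chi^2(P_1\|P_0)=\frac{(m_1-m_0)^2}{1-m_0^2}\le3\varepsilon^2\mu^2 .$$
Hence $N\gtrsim(\varepsilon\mu)^{-2}$.

**Changing the bias.** We show $N\gtrsim H/\varepsilon^2$. By the previous bound we may assume that $s\ge1$ and that $H$ is large. Set every $a_h=-\tau$, where $\tau=2\varepsilon/H\le\mu/2$. Then
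$$g(-\tau,\mu)=\int_{\mu-\tau}^{\mu+\tau}\frac{x\,dx}{1-x^2}\ge2\tau\mu ,$$
so $b$ grows by at least $4\varepsilon\mu$. By (1) the weight changes by $O(\varepsilon\mu/H)$, and thus $\Gamma<0$. With gold labels,
$$\chi^2(P_1\|P_0)=\Big(1+\frac{\tau^2}{1-\mu^2}\Big)^H-1=O(\varepsilon^2/H).$$

**Changing both, without gold labels.** We show $N\gtrsim H^{-3}\mu^{-8}/\varepsilon^2=Hs^{-4}/\varepsilon^2$. By the previous bound we may assume that $s$, and hence $\mu$, is below a small constant. Take identical annotators with
$$m'=m_0+2\varepsilon\mu,\qquad u'=\mu\sqrt{\frac{1-m_0^2}{1-m'^2}},\qquad a'=\mu m_0-u'm'.$$
Then $u'-\mu=O(\varepsilon\mu^3)$, $a'=O(\varepsilon\mu^2)$ and $a'\le0$. So $g(a',u')\ge0$, the intercept grows by at least $4\varepsilon\mu$, and the weight changes by $O(\varepsilon\mu^2)$. Again $\Gamma<0$.

Let $U_0$ and $U_1$ be the variable $a+uY$ under the reference and alternative crowds. By construction they have the same mean and variance. Both are bounded by $2\mu$, so
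$$|\mathbb EU_1^k-\mathbb EU_0^k|\le2\varepsilon\mu(2\mu)^k+Ck(2\mu)^{k-1}\varepsilon\mu^2\le C\varepsilon\mu(4\mu)^k .$$
Relative to the uniform law on $\{\pm1\}^H$, the votes have density
$$p_i(x)=\mathbb E\prod_h(1+x_hU_i)=\sum_{S\subseteq[H]}\mathbb E\big[U_i^{|S|}\big]\prod_{h\in S}x_h .$$
The AM–GM inequality gives $p_0\ge\sqrt{1-m_0^2}\,(1-\mu^2)^{H/2}\ge1/2$. By Parseval's identity,
$$\chi^2(P_1\|P_0)\le C\varepsilon^2\mu^2\sum_{k\ge3}\binom Hk(16\mu^2)^k\le C\varepsilon^2\mu^2s^3 .$$
This gives the third bound, and together the three give $N\gtrsim D/\varepsilon^2$. ∎

### A.3 Lower bound in Theorem 3.3

The bound $D/\varepsilon^2$ carries over to Theorems 3.3 and 3.4. For bounded $H$ it dominates their other terms, so here and in A.4 we take $H$ large. Put $r=(H-1)/2$.

We change only the skills of the reference crowd, keeping them in $[\mu/2,3\mu/2]$. Since $g(0,u)=0$, the intercept does not change. On this range, $f(0,u)=2\operatorname{artanh}u$ has derivative in $[2,5]$. Whenever the median skill is $\mu$, Lemma 3.1 gives
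$$\Gamma=2\varepsilon\mu-\sum_h|w_h-w_0| .$$

**Lemma A.1 (Information about one annotator).** *Take such a crowd with $u_h=\mu$. Changing $u_h$ to $\mu+\tau$ multiplies the likelihood of one observed task by $1+\tau S_h$. Here $S_h$ does not depend on $\tau$, $\mathbb ES_h=0$ and $\mathbb ES_h^2\le C/v$.*

*Proof.* Let $t$ be the conditional mean of $Y$ given everything observed except $X_h$. Given those observations, $X_h=x$ has probability $(1+u_hxt)/2$. Hence $S_h=X_ht/(1+\mu X_ht)$. It has mean zero, and
$$\mathbb ES_h^2=\mathbb E\frac{t^2}{1-\mu^2t^2}\le\frac43\mathbb Et^2\le\frac43 .$$
This settles the case with gold labels. Without them, $t=\tanh\big((b+\sum_{k\ne h}w_kX_k)/2\big)$, where $b$ and the $w_k$ are $O(\mu)$. So $\mathbb Et^2\le\min\{1,C(s+s^2)\}\le C/v$. ∎

Let $\tau=\varepsilon\mu/r$. For independent uniform signs $\zeta_1,\dots,\zeta_r$, add to the skills the vector
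$$d=\tau(\zeta_1,-\zeta_1,\dots,\zeta_r,-\zeta_r,0).$$
The median skill stays $\mu$, so $\Gamma\le2\varepsilon\mu-4r\tau<0$. Also $\|d\|^2=2\varepsilon^2\mu^2/r\le1$.

Let $L_d$ be the one-task likelihood ratio against $P_0$, and let $d'$ be an independent copy of $d$. Then
$$1+\chi^2(\bar P\|P_0^N)=\mathbb E_{d,d'}\big(\mathbb E_0L_dL_{d'}\big)^N .$$

**With gold labels.** Here $L_d=\prod_h(1+d_hS_h^\circ)$, where the variables $S^\circ_h=X_hY/(1+\mu X_hY)$ are independent and centred, with variance $1/(1-\mu^2)$. Therefore
$$1+\chi^2\le\cosh\left(\frac{2N\tau^2}{1-\mu^2}\right)^r\le\exp\frac{2rN^2\tau^4}{(1-\mu^2)^2}. \tag{3}$$
This inequality holds for every class prior and every admissible $\tau$. With our $\tau$, (2) gives $N\gtrsim H^{3/2}/(\varepsilon\mu)^2$.

**Without gold labels.** If $H\mu<1$, then $vH^{3/2}\mu^{-2}\le2H^{1/2}\mu^{-4}\le2D$ and there is nothing more to prove. So assume $H\mu\ge1$, which gives $v\mu\le2$.

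Now $L_d$ is the conditional expectation of $\prod_h(1+d_hS_h^\circ)$ given the votes. Conditional expectation is a contraction in $L^2$, so
$$L_d=1+\sum_hd_hS_h+R_d ,$$
where the linear term has $L^2$ norm $O(\|d\|)$ and $R_d$ is centred with $L^2$ norm $O(\|d\|^2)$.

By exchangeability, $\mathbb E_0S_h^2=J$ and $\mathbb E_0S_hS_k=J'$ for all $h\ne k$. By Lemma A.1, $|J'|\le J\le C/v$. Since $\sum_hd_h=0$,
$$\mathbb E_0L_dL_{d'}=1+(J-J')\langle d,d'\rangle+O(\|d\|^3).$$
Averaging over the signs as in (3),
$$1+\chi^2\le\exp\big(8rN^2J^2\tau^4+CN\|d\|^3\big).$$
If $N\le cvH^{3/2}/(\varepsilon\mu)^2$, the exponent is at most $C(c^2+cv\varepsilon\mu)$. For small $c$ this contradicts (2). ∎

### A.4 Lower bound in Theorem 3.4

**Lemma A.2 (Matching moments).** *Let $K\ge2$ be even and $0<\alpha\le1/2$. There are random variables $\xi_0,\xi_1\in[-1,1]$ with equal moments up to order $K$ such that $\mathbb E|\xi_0|\le\alpha^2/K$ and $\mathbb P(|\xi_1|=\alpha/K)\ge1/2$.*

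*Proof.* Let $x_1,\dots,x_K$ be the zeros of the Chebyshev polynomial $p(x)=\cos(K\arccos x)$. They satisfy
$$|x_j|\ge\sin\frac\pi{2K}\ge\frac1K,\qquad|p'(x_j)|\ge K,\qquad\sum_jx_j^{-2}=-\frac{p''(0)}{p(0)}=K^2 .$$
Put $x_0=\alpha/K$. The Lagrange coefficients $\ell_j=p(x_0)/\big(p'(x_j)(x_0-x_j)\big)$ obey $|\ell_j|\le2/(K|x_j|)$.

Let $c_j=x_0^2\ell_j/x_j^2$. Interpolating $x^{k-2}$ gives $x_0^k=\sum_jc_jx_j^k$ for $2\le k\le K$. Moreover $\sum_j|c_jx_j|\le2\alpha^2/K$, and hence $\sum_j|c_j|\le1/2$.

Give $\xi_0$ mass $\max(c_j,0)/2$ at each $x_j$. Give $\xi_1$ mass $1/2$ at $x_0$ and mass $\max(-c_j,0)/2$ at each $x_j$. Put the remaining mass at $0$, and multiply each variable by an independent uniform sign. The odd moments vanish and the even moments agree up to order $K$. ∎

Take $\alpha=1/600$, $K=2\lceil\log H\rceil$ and $M=6\varepsilon\mu K/(\alpha r)$. For large $H$ we have $M\le\mu/2$. Under the prior $\pi_i$, the first $r$ skills are independent copies of $\mu+M\xi_i$. The other skills equal $\mu$, so the median skill is $\mu$.

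Under $\pi_0$,
$$\mathbb E\sum_h|w_h-w_0|\le5rM\alpha^2/K=\varepsilon\mu/20 .$$
By Markov's inequality, $\Gamma\ge\varepsilon\mu$ with probability at least $0.95$.

Under $\pi_1$, with probability at least $0.95$, at least $r/4$ skills differ from $\mu$ by $M\alpha/K$. In that case $\sum_h|w_h-w_0|\ge3\varepsilon\mu$ and $\Gamma<0$.

A valid certifier therefore forces the two data distributions to be at total variation distance at least
$$0.95\cdot\tfrac23-\big(\tfrac13+0.05\big)=\tfrac14 .$$

To bound this distance, switch the $r$ annotators from $\xi_0$ to $\xi_1$ one at a time. When switching annotator $h$, condition on all other skills and use the law with $u_h=\mu$ as base measure. By Lemma A.1, the $N$-task likelihood ratio at $u_h=\mu+\tau$ is
$$\prod_{i=1}^N\big(1+\tau S_h^{(i)}\big)=\sum_k\tau^ke_k ,$$
where $e_k$ is the $k$th elementary symmetric polynomial of the $S_h^{(i)}$. The $e_k$ are orthogonal, and $\mathbb Ee_k^2\le\binom NkJ^k$ with $J=C/v$.

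Averaging over $\tau=M\xi_0$ and over $\tau=M\xi_1$ gives the same terms for $k\le K$. If $NJM^2\le K/e^3$, the squared $L^2$ distance between the two averages is at most
$$4\sum_{k>K}\left(\frac{eNJM^2}k\right)^k\le4\sum_{k>K}e^{-2k}\le e^{-2K}.$$
Each switch then costs at most $e^{-K}\le H^{-2}$ in total variation. All the switches together cost at most $1/H<1/4$, a contradiction. Hence
$$N>\frac K{e^3JM^2}\gtrsim\frac{vH^2}{\varepsilon^2\mu^2\log H}.\qquad∎$$

### A.5 Upper bound in Theorem 3.2

Let $\delta=c_1\varepsilon$. The small constant $c_1$ is chosen last, and no constant $C$ below depends on it. Each certifier uses at most five blocks of $n\ge D/\delta^2$ tasks. It declines if any formula it evaluates is undefined. Set
$$\kappa=\frac{\delta\mu}{1+s},\qquad\kappa'=\frac{\delta\mu}{\sqrt{1+s}} .$$
From the definitions of $s$ and $D$,
$$n^{-1/2}\le C\kappa',\qquad\kappa\le\kappa'\le\delta\min\{\mu,H^{-1/2}\},\qquad\kappa\mu\le\delta/H. \tag{4}$$

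Split the annotators into groups $I_1,I_2,I_3$, each of size at least $H/5$. Let $V_j$ be the average vote of $I_j$ divided by $\mu$. Then
$$V_j=A_j+B_jY+E_j,\qquad|A_j|\le2,\qquad\tfrac12\le B_j\le2 .$$
Given $Y$, the $E_j$ are independent and centred. By Hoeffding's lemma they are sub-Gaussian with variance proxy $5/s$.

**Lemma A.3 (Three groups).** *Without gold labels, one block gives estimates such that, with probability at least $0.99$ and for all $j,k$,*
$$|\hat m-m|\le C\kappa',\qquad|\hat A_j-A_j|+|\hat B_j-B_j|\le C\kappa,\qquad\left|\frac{\hat B_j}{\hat B_k}-\frac{B_j}{B_k}\right|\le C\sqrt{\frac v{ns}} .$$

*Proof.* For $\{j,k,l\}=\{1,2,3\}$, the mixed central moments of the $V_j$ are
$$c_{jk}=B_jB_k(1-m^2),\qquad c_{123}=-2m(1-m^2)B_1B_2B_3 .$$
Hence
$$\frac{-2m}{\sqrt{1-m^2}}=\frac{c_{123}}{\sqrt{c_{12}c_{13}c_{23}}},\qquad B_j=\sqrt{\frac{c_{jk}c_{jl}}{c_{kl}(1-m^2)}},\qquad A_j=\mathbb EV_j-B_jm .$$
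These formulas express the parameters through the seven moments $\mathbb E\prod_{j\in S}V_j$, $\emptyset\ne S\subseteq\{1,2,3\}$. For $|m|\le1-\eta$ the $c_{jk}$ are bounded below, so the formulas have bounded derivatives within a fixed distance of the true moments. We apply them to the empirical moments.

Condition on the hidden labels of the block. With probability at least $0.995$, their mean $\bar m$ satisfies $|\bar m-m|\le C\kappa'\le\eta$. Given the labels, the empirical moment for $S$ is unbiased for the corresponding moment of the model $(\bar m,A,B)$. Its conditional variance is at most $C(s^{-1}+s^{-|S|})/n$.

For $|S|\le2$ this variance is at most $Cv/(ns)$. For every $S$, since $n\ge(s+s^{-3})/(\delta\mu)^2$, it is at most
$$C\delta^2\mu^2\,\frac{s^2+1}{s^4+1}\le C\kappa^2 .$$
By Chebyshev's inequality the estimates are within $C\kappa$ of $(\bar m,A,B)$. This gives the first two claims. The third follows because $\hat B_j/\hat B_k=\hat c_{jl}/\hat c_{kl}$ uses only moments with $|S|\le2$. ∎

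Suppose the annotators are identical, with parameters $(a,u)$.

Without gold labels, estimate $(a,u)$ by projecting $\mu(\hat A_1,\hat B_1)$ onto $\mathcal A$. By (1) and (4), the plug-in estimate of $\Gamma$ has error at most
$$C\big(\kappa'+(1+H\mu)\kappa\mu\big)\le C\delta\mu .$$

With gold labels, estimate $m$ by the mean label. Estimate $a\pm u$ by the mean vote in each class, and project onto $\mathcal A$. With probability at least $0.99$ the errors are $O(n^{-1/2})$ and $O((nH)^{-1/2})$ respectively. The error in $\Gamma$ is then $O((1+\sqrt s)/\sqrt n)=O(\delta\mu)$.

In both cases, certify when the estimate is at least $\varepsilon\mu/2$. For small $c_1$ this is complete and sound on $\Theta_=$. ∎

### A.6 Nearly unbiased observations of the weights

From now on $n\ge(D+vH^{3/2}\mu^{-2})/\delta^2$. The next lemma uses a one-step correction, in which two groups of annotators stand in for the true label when the third is evaluated.

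**Lemma A.4.** *For every crowd in $\Theta$, two blocks determine an estimate $\hat m$ and maps from a fresh task to vectors $W^f,W^g\in\mathbb R^H$. With probability at least $0.98$ over these blocks, $|\hat m-m|\le C\delta\mu$ and the following hold for the fresh task.*

1. *For a single number $\lambda=1+O(\delta)$ and all $h$,*
$$\mathbb EW_h^f=\lambda w_h+O(\delta\mu/H),\qquad\mathbb EW_h^g=g(a_h,u_h)+O(\delta\mu/H).$$
2. *For $\bar v=Cv$, each vector has covariance at most $\bar vI$, and each centred coordinate is sub-Gaussian with variance proxy $\bar v$.*

*Proof.* **Substitute labels.** Without gold labels, apply Lemma A.3 to the first block and put $\hat Y_j=(V_j-\hat A_j)/\hat B_j$. Write
$$\hat Y_j=\gamma_j+\lambda_jY+E_j',\qquad\lambda_j=B_j/\hat B_j,\qquad E_j'=E_j/\hat B_j .$$
Since $\sqrt{v/(ns)}\le\delta H^{-5/4}$, the lemma gives
$$|\gamma_j|+|\lambda_j-1|\le C\kappa,\qquad|\lambda_j-\lambda_k|\le C\delta/H. \tag{5}$$
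Also $|\mu\hat Y_j|\le C$ and $\mathbb E[(\mu E_j')^2\mid Y]\le C/H$, and $\hat Y_j$ has sub-Gaussian norm $O(\sqrt v)$.

With gold labels, take $\hat Y_j=Y$ and let $\hat m$ be the mean label of the first block. The same properties hold, with $\gamma_j=E'_j=0$ and $\lambda_j=1$. In both settings $|\hat m-m|\le C\kappa'$.

For $h\in I_j$, let $k<l$ be the indices of the other two groups. Then $X_h$, $\hat Y_k$ and $\hat Y_l$ are independent given $Y$.

**Pilot estimates.** Using averages over the second block, compute
$$\hat u_h=\frac{\operatorname{avg}\big[X_h(\hat Y_k-\hat m)\big]}{1-\hat m^2},\qquad\hat a_h=\operatorname{avg}[X_h]-\hat m\hat u_h ,$$
and project the pair onto $\mathcal A$. Put $\beta=\delta\mu/\sqrt H$.

We have $\mathbb E[X_h(Y-m)]=u_h(1-m^2)$ and $|\mathbb E[X_h\mid Y]|\le4\mu$. So by (4) and (5), the biases before projection are $O(\mu\kappa')=O(\beta)$. By sub-Gaussian tails and a union bound, with probability at least $0.99$ all the random errors are $O(\sqrt{v\log H/n})=O(\beta)$. Thus
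$$|\hat a_h-a_h|+|\hat u_h-u_h|\le C\beta\quad\text{for all }h .$$

**Correction.** Fix $\varphi\in\{f,g\}$ and evaluate its derivatives at $(\hat a_h,\hat u_h)$. Let $p_h,q_h$ solve
$$p_h+q_h\hat m=\partial_a\varphi,\qquad p_h\hat m+q_h=\partial_u\varphi .$$
Both are $O(1)$. For a fresh task define
$$W_h^\varphi=\varphi(\hat a_h,\hat u_h)+R_hQ_h,\qquad R_h=X_h-\hat a_h-\hat u_h\hat Y_k,\qquad Q_h=p_h+q_h\hat Y_l .$$

**Mean.** We have $\mathbb E[R_h\mid Y]=d_0+d_1Y$, where
$$d_0=a_h-\hat a_h-\hat u_h\gamma_k,\qquad d_1=u_h-\hat u_h-\hat u_h(\lambda_k-1).$$
Both are $O(\beta)$. Also $\mathbb EQ_h=\partial_a\varphi+O(\kappa')$ and $\mathbb E[YQ_h]=\partial_u\varphi+O(\kappa')$. Conditional independence gives
$$\mathbb E[R_hQ_h]=d_0\,\mathbb EQ_h+d_1\,\mathbb E[YQ_h].$$
Since $\beta\kappa'+\beta^2=O(\delta\mu/H)$, Taylor's theorem yields
$$\mathbb EW_h^\varphi=\varphi(a_h,u_h)-\gamma_k\hat u_h\partial_a\varphi-(\lambda_k-1)\hat u_h\partial_u\varphi+O(\delta\mu/H).$$

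By (1), (4) and (5), the term containing $\gamma_k$ is $O(\kappa\mu^2)=O(\delta\mu/H)$. For $\varphi=g$ the same holds for the term containing $\lambda_k$.

For $\varphi=f$, (1) gives $\hat u_h\partial_uf=w_h+O(\mu^2+\beta)$. By (4) and (5),
$$(\lambda_k-1)\hat u_h\partial_uf=(\lambda_1-1)w_h+O(\delta\mu/H).$$
This proves claim 1 with $\lambda=2-\lambda_1$.

**Tails and covariance.** Since $|R_h|\le C$, the product $R_hQ_h$ has sub-Gaussian norm $O(\sqrt v)$.

Within one group, the coordinates are independent given $(Y,\hat Y_k,\hat Y_l)$. The conditional mean of $R_hQ_h$ is $(d_0+d_1Y-\hat u_hE_k')Q_h$. Its two factors are independent given $Y$, so its second moment is at most $C(\beta^2+1/H)v\le Cv/H$.

Covariances between distinct coordinates of one group are therefore $O(v/H)$. Each group's covariance matrix has norm $O(v)$. The full covariance matrix has norm at most three times the largest of these. This proves claim 2. ∎

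**The decision rule.** Condition on the event of Lemma A.4 and write $z=\mathbb EW^f$. From the third block compute
$$\hat b=2\operatorname{artanh}\hat m+\sum_h\operatorname{avg}[W_h^g].$$
Its bias is $O(\delta\mu)$ and its variance is at most $H\bar v/n\le C\delta^2\mu^2$. So $|\hat b-b|\le C\delta\mu$ with probability at least $0.99$.

Let $F\le G$ be a positively homogeneous function that is $(H+1)$-Lipschitz for the supremum norm. Suppose we have an estimate $\hat F=F(z)+O(\delta\mu)$. By claim 1,
$$\hat F-|\hat b|=\lambda F(w)-|b|+O(\delta\mu).$$
We certify when $\hat F-|\hat b|\ge\varepsilon\mu/2$. There are two cases.

- If $F(w)\ge0$, then $F(w)\le G(w)\le C\mu$, so the statistic equals $F(w)-|b|+O(\delta\mu)$.
- If $F(w)<0$, then the statistic is at most $C\delta\mu$, because $\lambda>0$.

For small $c_1$, the rule thus certifies whenever $F(w)-|b|\ge\varepsilon\mu$. It declines whenever $\Gamma<0$, since then $F(w)-|b|<0$.

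It remains to choose $F$ and construct $\hat F$. Let $Z^0,Z^1,Z^2$ be the averages of $W^f$ over the last three blocks, and let $\sigma^2=\bar v/n$. In both constructions below, all failure probabilities together are at most $0.05$.

### A.7 Upper bound in Theorem 3.3

Let $\bar z$ be the average coordinate of $z$, and let $\Pi z=z-\bar z\mathbf 1$. Take
$$F(z)=\bar z-\sqrt H\,\|\Pi z\| .$$
This function is positively homogeneous and $(H+1)$-Lipschitz. Choosing $t=\bar z$ in the definition of $G$ and applying Cauchy–Schwarz gives $F\le G$. Equality holds for constant vectors, so the decision rule is complete on $\Theta_=$. The Lipschitz property and (1) extend completeness to the perturbed crowds mentioned in Section 3.2.

The statistic $\Delta=\langle\Pi Z^1,\Pi Z^2\rangle$ has mean $\|\Pi z\|^2$ and variance at most $2\sigma^2\|\Pi z\|^2+H\sigma^4$. With probability at least $0.99$,
$$\big|\Delta-\|\Pi z\|^2\big|\le C\big(\sigma\|\Pi z\|+\sqrt H\sigma^2\big).$$
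Considering separately $\|\Pi z\|\le\sigma H^{1/4}$ and $\|\Pi z\|>\sigma H^{1/4}$, we obtain
$$\Big|\sqrt{\max(\Delta,0)}-\|\Pi z\|\Big|\le C\sigma H^{1/4}.$$
The average coordinate of $Z^1$ is within $C\sigma$ of $\bar z$ with probability at least $0.99$. The resulting $\hat F$ has error $O(\sigma H^{3/4})=O(\delta\mu)$. ∎

### A.8 Upper bound in Theorem 3.4

Take $F=G$ and
$$n\ge\frac1{\delta^2}\left(D+\frac{vH^2}{\mu^2\log H}\right).$$
Since $\log H\le\sqrt H$, Appendix A.6 applies. Also $n\ge H$ and $H\sigma/\sqrt{\log H}\le C\delta\mu$. The next lemma therefore completes the proof.

**Lemma A.5.** *There is an estimator $\hat G$, computed from $Z^0,Z^1,Z^2$, such that $|\hat G-G(z)|\le CH\sigma/\sqrt{\log H}$ with probability at least $0.98$.*

*Proof.* For bounded $H$, take $G(Z^0)$. Assume now that $H$ is large.

**Localisation.** Put $\ell=2\sigma\sqrt{\log H}$. With probability at least $1-2/H$ we have $\|Z^0-z\|_\infty\le\ell$, and we condition on such a $Z^0$. Let $t_0$ be its median. The interval $\mathcal T=[t_0-\ell,t_0+\ell]$ contains the median of $z$.

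It suffices to estimate $\sum_h|z_h-t|$ uniformly over $t\in\mathcal T$. We then maximise $t$ minus this estimate over a grid in $\mathcal T$ of spacing $\sigma/\sqrt{\log H}$. The grid adds an error of $O(H\sigma/\sqrt{\log H})$.

Call $h$ *far* if $|Z_h^0-t_0|>2\ell$, and *near* otherwise. For far $h$ and $t\in\mathcal T$, the sign of $z_h-t$ is that of $Z_h^0-t_0$. We estimate $|z_h-t|$ by that sign times $Z_h^1-t$. The total error over far coordinates does not depend on $t$, is centred, and has variance at most $H\sigma^2$.

**Near coordinates.** Here $|z_h-t|\le L$, where $L=4\ell$. On $[-L,L]$,
$$|x|=\frac L2-\frac{4L}{\pi^2}\sum_{j\text{ odd}}\frac{\cos(\omega_jx)}{j^2},\qquad\omega_j=\frac{j\pi}L .$$
Keep the terms with $j\le\log H$. The total truncation error is $O(HL/\log H)=O(H\sigma/\sqrt{\log H})$. Every retained frequency $\omega$ satisfies $\omega^2\sigma^2\le\frac14\log H$.

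Define the complex vector
$$\tilde Z=\tfrac12\big((1+i)Z^1+(1-i)Z^2\big),$$
and estimate $\cos(\omega(z_h-t))$ by $\operatorname{Re}e^{i\omega(\tilde Z_h-t)}$. Let $U_h=e^{i\omega(\tilde Z_h-z_h)}$. For every $t$, the error summed over near coordinates is at most
$$\mathcal E_\omega=\Big|\sum_{h\text{ near}}e^{i\omega z_h}(U_h-1)\Big| ,$$
which does not depend on $t$.

**Bounding $\mathcal E_\omega$.** Let $\Sigma$ be the covariance matrix of $W^f$. The vector $\tilde Z-z$ is the average of $n$ independent copies of
$$\zeta=\tfrac12\big((1+i)\xi+(1-i)\xi'\big),$$
where $\xi,\xi'$ are independent copies of $W^f-z$. Direct expansion gives $\mathbb E\zeta_h^2=0$ and $\mathbb E\zeta_h\bar\zeta_k=\Sigma_{hk}$.

The variables $\omega|\zeta_h|/n$ have sub-Gaussian norm $O(\omega\sigma/\sqrt n)=O(1)$. Expanding the exponential to second order, with remainder at most $|y|^3e^{|y|}$, gives
$$\mathbb EU_h=\Big(1+O\big((\omega\sigma)^3n^{-3/2}\big)\Big)^n,$$
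$$\mathbb EU_h\bar U_k=\Big(1+\frac{\omega^2\Sigma_{hk}}{n^2}+O\big((\omega\sigma)^3n^{-3/2}\big)\Big)^n .$$
Apply $|(1+y)^n-1|\le n|y|e^{n|y|}$, together with $n\ge H$, $|\Sigma_{hk}|\le\bar v$ and $e^{\omega^2\sigma^2}\le H^{1/4}$. This gives
$$\big|\mathbb E(U_h-1)(\bar U_k-1)\big|\le CH^{1/4}(\log H)^{3/2}\left(\frac{|\Sigma_{hk}|}{\bar v}+\frac1{\sqrt H}\right).$$
Since $\sum_{h,k}|\Sigma_{hk}|\le H\|\Sigma\|_F\le H^{3/2}\bar v$, summing over $h$ and $k$ yields
$$\mathbb E\mathcal E_\omega^2\le CH^{7/4}(\log H)^{3/2}.$$

The absolute Fourier coefficients sum to $O(L)$. The expected supremum over $t$ of the random error from near coordinates is therefore
$$O\big(\sigma H^{7/8}(\log H)^{5/4}\big)=O\big(H\sigma/\sqrt{\log H}\big).$$
Markov's inequality, applied to the near and far errors, completes the proof. ∎
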